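# Sample Amplification: Tight Bounds without Case Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** By how much can a set of $n$ independent draws from an unknown distribution be enlarged before an observer who knows the distribution notices? Axelrod, Garg, Sharan and Valiant proved that the answer is $\Theta(n/\sqrt k)$ points for distributions with at most $k$ atoms, and $\Theta(n/\sqrt d)$ points for $d$-dimensional Gaussians of known covariance. Later work found short arguments for three of these four bounds. To our knowledge the fourth, the discrete lower bound, still rests on its original proof, which treats three ranges of $n$ separately and uses a martingale tail inequality. We prove it for all $n$ at once, using one variance recursion and Chebyshev's inequality. We also prove the other three bounds in full, obtaining a self-contained and elementary proof of both theorems with explicit constants.

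## 1 Copying, Guessing, and Sample Amplification

Where can an extra data point come from? A procedure holding samples from an unknown discrete distribution can copy an element it has seen, or guess one it has not. Copies leave the dataset with too few distinct elements for its size, and a guess may fall outside the support. Axelrod, Garg, Sharan and Valiant [3] showed that copying goes undetected for about $n/\sqrt k$ extra points, and that no strategy does better.

Their impossibility proof is long because it handles small, intermediate and large samples differently. We show that a suitable choice of hard distribution removes these distinctions.

### 1.1 Formal Problem Definition

Write $D^t$ for the law of $t$ independent draws from $D$, and $D_{TV}$ for total variation distance. Throughout, $m>n\ge1$ are integers.

**Definition 1 ([3]).** An $(n,m)$ *amplifier* is a randomized map $f$ from sequences of length $n$ to sequences of length $m$. Its *error* on a class $\mathcal C$ is
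$$\sup_{D\in\mathcal C} D_{TV}\big(f(X),D^m\big),\qquad X\sim D^n .$$
The class *admits an $(n,m)$ amplification procedure* if some amplifier has error at most $1/3$.

A *verifier* is a test that may depend on $D$. If, for some $D\in\mathcal C$, a verifier accepts $D^m$ with probability at least $\alpha$ and accepts $f(X)$ with probability at most $\beta$, then $f$ has error at least $\alpha-\beta$.

### 1.2 Summary of Results

We prove the two theorems of [3] in the following form.

**Theorem 1.** *Consider the distributions with at most $k$ atoms, on any fixed domain with at least $k$ elements. This class admits an $(n,m)$ amplification procedure whenever $m\le n+\frac{n}{3\sqrt k}$. If $k\ge10^4$, it admits none for $m\ge n+\frac{100n}{\sqrt k}$.*

**Theorem 2.** *Fix $d\ge1$ and a positive definite $d\times d$ matrix $\Sigma$. The class $\{N(\mu,\Sigma):\mu\in\mathbb R^d\}$ admits an $(n,m)$ amplification procedure whenever $m\le n+\frac{n}{3\sqrt d}$. It admits none for $m\ge n+\frac{100n}{\sqrt d}$.*

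Our contribution is the proof of the lower bound in Theorem 1 (Section 4.2). The other three proofs are compact versions of known arguments, credited in Section 1.4. No result from the cited papers is assumed.

### 1.3 Open Directions

For Gaussians, the upper and lower bounds on the error coincide exactly. The discrete bounds below only locate the threshold for constant error, and leave the following question unanswered.

> *As $k\to\infty$ with $(m-n)\sqrt k/n$ held fixed, what is the smallest possible error, and does repeated copying attain it?*

### 1.4 Related Work

The closest earlier argument is the discrete lower bound of [3], which has three parts.

1. For $n\le\sqrt k/2$, it uses a birthday bound for a uniform distribution on an unknown support.
2. For $\sqrt k/2<n\le k/4$, it counts distinct elements, using a Doob martingale and a Bernstein-type martingale inequality.
3. For $n>k/4$, it changes to a family with one heavy element, conditions on how many samples avoid that element, and repeats the estimates.

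We keep from [3] the test that counts distinct elements and checks the support, as well as the idea of a heavy element. The new step is to give that element a weight for which one variance estimate is accurate enough at every sample size. This removes the three ranges, the martingale inequality, the second family and the conditioning on a random sample size. Placing random binary labels on light points next to one heavy point is a standard device in learning theory, used for example by Ehrenfeucht, Haussler, Kearns and Valiant [4].

Axelrod, Garg, Han, Sharan and Valiant [2] develop general lower bound methods. They apply them to a Poissonized discrete model, and refer to [3] for the lower bound with a fixed sample size. Wang, Xue and Liu [9] use a different test in a related quantum problem, based on second and fourth moments of a Dirichlet distribution.

The discrete upper bound of [3] uses Poissonization and sample splitting. Feldman, Kale, Majid and Talwar [5, Lemma 3.4] avoid both by computing the $\chi^2$ divergence caused by one duplication. Section 4.1 follows them. The description by a random pair of positions and the summation over steps also appear in [9, Appendix A.1].

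The Gaussian amplifier below and its exact optimality are from [2, Examples 3.1–3.2 and Theorem 5.2]. The comparison of balls in Section 3.2 is an easy case of Anderson's inequality [1]. Earlier, Matsumoto [8] studied an asymptotic version of the problem by reduction to Gaussian shifts. The comparison of $n$ with $m$ observations goes back to Le Cam [6] and Mammen [7].

## 2 Algorithms and Proof Overview

### 2.1 Discrete Distributions with Bounded Support

**Algorithm and Upper Bound.** The amplifier adds one point at a time.

> **Algorithm 1.** For $t=n,\dots,m-1$, extend the current sequence of length $t$ as follows. Choose a uniformly random pair $i<j$ in $\{1,\dots,t+1\}$. Write the sequence, in order, in the positions other than $j$. Copy the entry in position $i$ to position $j$.

The likelihood ratio of one step is an average of $\binom{t+1}{2}$ uncorrelated terms, each of variance less than $k$. A step therefore costs at most $\sqrt k/t$ in total variation.

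**Lower Bound.** Draw with replacement from an urn containing $K\approx k/2$ numbered tickets and *exactly $m$ blank tickets*. Each numbered ticket carries a secret bit. Let $q=1/(K+m)$.

During the first $m$ draws, the chance of seeing a new number is always at most $qK$, and the chance of not seeing one is at most $2qm$. The first bound is small when $m\gg K$, and the second when $m\ll K$. Their product bounds the variance added by a draw, so we never need to ask which of the two is small.

It follows that the count of unseen numbers has standard deviation $O(qm\sqrt K)$, while its mean falls by $\Omega(qK(m-n))$ between draws $n$ and $m$. The factor $q$ cancels, and the count separates the two sample sizes once $m-n\gg m/\sqrt K$. The amplifier must then produce a ticket it has never seen, and it gets that ticket's bit wrong half the time.

### 2.2 Gaussian Distributions with Unknown Mean and Fixed Covariance

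The bijection $x\mapsto\Sigma^{-1/2}x$ preserves total variation distance, so we assume from now on that $\Sigma=I$. A bar denotes the mean of a sequence.

**Algorithm and Upper Bound.** The amplifier keeps the sample mean and redraws the deviations from it.

> **Algorithm 2.** On input $x_1,\dots,x_n$, draw independent $g_1,\dots,g_m\sim N(0,I)$. Output $z_i=\bar x+g_i-\bar g$ for $i=1,\dots,m$.

The only defect of the output is that its mean has covariance $I/n$ instead of $I/m$.

**Lower Bound.** Under a very wide prior, $n$ samples leave $\mu$ with posterior covariance close to $I/n$. No amplifier can therefore repair this defect.

## 3 Proofs: Gaussian with Unknown Mean and Fixed Covariance

For real $t>0$, let $P_t=N(0,I/t)$ on $\mathbb R^d$, with density $\varphi_t$. Put $\gamma=D_{TV}(P_n,P_m)$. We show that the optimal error is $\gamma$, and then estimate it.

### 3.1 Upper Bound

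**Proposition 1.** *Algorithm 2 has error at most $\gamma$.*

*Proof.* The residuals $R_i=g_i-\bar g$ and the mean $\bar g$ are jointly Gaussian, and each $R_i$ is uncorrelated with $\bar g$. Hence $R=(R_i)_i$ is independent of $\bar g$. The genuine sample $(\mu+g_i)_i$ thus has the form $(M+R_i)_i$, with $M\sim N(\mu,I/m)$ independent of $R$. The output of the algorithm has the same form with $M\sim N(\mu,I/n)$. Applying the same randomized map to these two laws of $M$ cannot increase their distance, which is $\gamma$. ∎

### 3.2 Lower Bound

**Proposition 2.** *Every $(n,m)$ amplifier has error at least $\gamma$.*

*Proof.* The set $B=\{\varphi_m\ge\varphi_n\}$ is a ball centered at the origin, and $\gamma=P_m(B)-P_n(B)$. Let the verifier accept $z$ when $\mu-\bar z\in B$. It accepts genuine samples with probability $P_m(B)$.

Every translate $B'$ of $B$ satisfies $P_t(B')\le P_t(B)$. Indeed, $B\setminus B'$ and $B'\setminus B$ have equal volume, and $\varphi_t$ is larger at each point of $B$ than at any point outside $B$.

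Now draw $\mu\sim P_s$, where $s>0$, and condition on the amplifier's input and internal randomness. This fixes $\bar z$. Completing the square shows that $\mu-\nu$ has conditional law $P_{n+s}$, where $\nu=n\bar x/(n+s)$. The conditional probability of acceptance is therefore
$$P_{n+s}(B+\bar z-\nu)\le P_{n+s}(B).$$
By averaging, for some $\mu$ the output is accepted with probability at most $P_{n+s}(B)$. So the error is at least $P_m(B)-P_{n+s}(B)$, which tends to $\gamma$ as $s\to0$. ∎

*Proof of Theorem 2.* A Gaussian integral gives
$$\rho:=\int\sqrt{\varphi_n\varphi_m}=\Big(\frac{2\sqrt{nm}}{n+m}\Big)^{d/2}=(1+u)^{-d/4},\qquad u=\frac{(m-n)^2}{4nm}.$$
We use the standard bounds $1-\rho\le\gamma\le\sqrt{1-\rho^2}$. The first holds because $1-\gamma=\int\min(\varphi_n,\varphi_m)$. The second is Cauchy–Schwarz applied to $2\gamma=\int|\sqrt{\varphi_n}-\sqrt{\varphi_m}|\,(\sqrt{\varphi_n}+\sqrt{\varphi_m})$.

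Since $\rho^2\ge e^{-du/2}\ge1-du/2$, we have $\gamma\le\sqrt{du/2}\le(m-n)\sqrt d/n$. Proposition 1 now gives the first claim.

For the second, suppose $r=(m-n)/n\ge100/\sqrt d$. As $u=r^2/(4+4r)$ increases with $r$, we get $du\ge10^4/404>15$. Then $\rho\le(1+du)^{-1/4}<1/2$, so $\gamma>1/2$, and Proposition 2 applies. ∎

## 4 Proofs: Discrete Distributions with Bounded Support

### 4.1 Upper Bound

**Proposition 3.** *On distributions with at most $k$ atoms, Algorithm 1 has error at most $(m-n)\sqrt k/n$.*

*Proof.* For $x,y$ in the support of $D$, let $h(x,y)=\mathbf 1[x=y]/D(x)$. Run step $t$ on an input with law $D^t$. Given the pair $i<j$, the output equals $y$ with probability $h(y_i,y_j)\,D^{t+1}(y)$. Its likelihood ratio with respect to $D^{t+1}$ is therefore
$$L(y)=\binom{t+1}{2}^{-1}\sum_{i<j}h(y_i,y_j).$$

Let $Y\sim D^{t+1}$. Each term $h(Y_i,Y_j)$ has second moment $|\operatorname{supp}D|\le k$. It has mean $1$, even conditionally on either one of its arguments. Two different terms share at most one argument, and are independent given what they share, so they are uncorrelated. The output of the step is thus at distance
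$$\tfrac12\,\mathbb E|L(Y)-1|\le\tfrac12\sqrt{\operatorname{Var}L(Y)}\le\tfrac12\sqrt{k\Big/\tbinom{t+1}{2}}\le\frac{\sqrt k}{n}$$
from $D^{t+1}$. Later steps cannot increase this distance, so the triangle inequality bounds the total error by the sum over the $m-n$ steps. ∎

### 4.2 Lower Bound

**Proposition 4.** *Let $k\ge3$ and $K=\lfloor(k-1)/2\rfloor$. On distributions with at most $k$ atoms, every $(n,m)$ amplifier has error at least $\frac12-2\delta$, where*
$$\delta=\frac{60}{K}\Big(\frac{m}{m-n}\Big)^2 .$$

*Proof.* Identify $2K+1$ elements of the domain with a blank symbol $*$ and the pairs $(i,a)\in\{1,\dots,K\}\times\{0,1\}$. Put $q=1/(K+m)$. For $b\in\{0,1\}^K$, define
$$D_b(*)=qm,\qquad D_b(i,b_i)=q\quad(i=1,\dots,K).$$
Call an index $i$ *missing* from a sequence $z$ if neither $(i,0)$ nor $(i,1)$ occurs in $z$. Let $W(z)$ be the number of missing indices, and let $W_t$ be its value on the first $t$ of a sequence of independent draws from $D_b$. The law of $W_t$ does not depend on $b$.

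**The count separates $n$ draws from $m$ draws.** Given the first $t<m$ draws, the next draw lowers the count by one with probability $qW_t$, and otherwise leaves it unchanged. Since $K-m\le W_t\le K$,
$$qW_t\le qK,\qquad 1-qW_t=q(K+m-W_t)\le2qm .$$
Hence $\mathbb EW_{t+1}=(1-q)\,\mathbb EW_t$ and, by the law of total variance,
$$\operatorname{Var}W_{t+1}=(1-q)^2\operatorname{Var}W_t+\mathbb E\big[qW_t(1-qW_t)\big]\le\operatorname{Var}W_t+2q^2Km .$$
We have $W_0=K$ and $(1-q)^m\ge(1+1/m)^{-m}\ge1/e$. So for all $t\le m$,
$$\mathbb EW_t\ge K/e,\qquad\operatorname{Var}W_t\le2q^2Km^2 .$$
Each draw lowers the mean by $q\,\mathbb EW_t\ge qK/e$, which gives $\mathbb EW_n-\mathbb EW_m\ge qK(m-n)/e$. Let $\tau$ be the midpoint of these two means. By Chebyshev's inequality, each of $\Pr[W_n\le\tau]$ and $\Pr[W_m>\tau]$ is at most
$$\frac{2q^2Km^2}{\big(qK(m-n)/(2e)\big)^2}=\frac{8e^2}{K}\Big(\frac m{m-n}\Big)^2\le\delta .$$

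**The amplifier must guess a bit.** The verifier for $D_b$ accepts $z$ if $W(z)\le\tau$ and every entry of $z$ lies in the support of $D_b$. For every $b$, it accepts genuine samples with probability at least $1-\delta$.

Choose $b$ uniformly, and let $Z$ be the amplifier's output on $X\sim D_b^n$. Condition on $X$ and on the amplifier's internal randomness. This fixes $Z$, while $b_i$ remains uniform for every $i$ missing from $X$.

Suppose $W(X)>\tau$. If also $W(Z)>\tau$, the verifier rejects. Otherwise $W(Z)<W(X)$, so $Z$ has an entry $(i,a)$ with $i$ missing from $X$. The first such entry lies in the support only if $a=b_i$, which has probability $1/2$. Therefore
$$\Pr[Z\text{ is accepted}]\le\Pr[W_n\le\tau]+\tfrac12\le\delta+\tfrac12 .$$
By averaging, this bound holds for some fixed $b$. The error is then at least $(1-\delta)-(\delta+\frac12)=\frac12-2\delta$. ∎

*Proof of Theorem 1.* The first claim follows from Proposition 3. For the second, let $k\ge10^4$ and $m-n\ge100n/\sqrt k$. Then $K\ge k/3$ and
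$$\frac m{m-n}=1+\frac n{m-n}\le1+\frac{\sqrt k}{100}\le\frac{\sqrt k}{50}.$$
Thus $\delta\le180/2500=0.072$, and by Proposition 4 every amplifier has error at least $0.356>1/3$. ∎

**Remark.** The error threshold $1/3$ affects only the constants. Replace the bits by labels from a set of size $\ell$, and take $K=\lfloor(k-1)/\ell\rfloor$. The same proof gives a verifier that accepts genuine samples with probability at least $1-\delta$, and amplified samples with probability at most $\delta+1/\ell$. In the Gaussian case the corresponding probabilities are at least $1-\rho$ and at most $\rho+o(1)$ as $s\to0$, where $\rho$ can be made arbitrarily small by increasing the constant $100$. Both upper bounds on the error are linear in $m-n$. So, with other constants, both theorems hold for any threshold in $(0,1)$. They also hold for the game version in [3, Definition 2], where the amplifier must pass with probability at least $2/3$ every verifier that accepts genuine samples with probability at least $3/4$.

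## References

[1] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6:170–176, 1955.

[2] B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant. On the statistical complexity of sample amplification. *Ann. Statist.* 52, 2024. Numbering follows the January 2022 version of arXiv:2201.04315.

[3] B. Axelrod, S. Garg, V. Sharan and G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. *ICML*, 2020. arXiv:1904.12053.

[4] A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation* 82:247–261, 1989.

[5] V. Feldman, S. Kale, M. Majid and K. Talwar. Data-dependent probability estimation via sample amplification. arXiv:2611.28399.

[6] L. Le Cam. On the information contained in additional observations. *Ann. Statist.* 2(4):630–649, 1974.

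[7] E. Mammen. The statistical information contained in additional observations. *Ann. Statist.* 14(2):665–678, 1986.

[8] K. Matsumoto. An asymptotic theory of cloning of classical state families. arXiv:1107.1090.

[9] Z. Wang, X. Xue and X. Liu. Pure-state estimation and histogram simulation with delayed disclosure of the grouping rule. arXiv:2612.50523.
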